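# How Much Is Stock-Out Timing Worth? Sharp Bounds for the Bayesian Newsvendor with Poisson Demand

Claude

*Autonomous unpublished manuscript*

A newsvendor who cannot see lost sales can still record when the shelf emptied. Jain, Rudi, and Wang (2015) proved that the optimal profit with such *timing* observations lies between the profits with stock-out *event* observations and with uncensored demand, and that both censored models over-order. We determine the size of these gaps for Poisson demand. First, we bound regret with timing in terms of uncensored regret, for every horizon and every prior on a bounded interval of rates at which stocking is worthwhile. The factor in the bound is the reciprocal of a fill rate, and it is best possible outside degenerate cases. Second, we consider gamma priors with a fixed rate parameter and a large mean $m$. For horizons $2\le N\le e^{\kappa m}$, where $\kappa>0$ is a constant, the profit lost to censoring is of exact order $\log N$ with timing and $\sqrt m\log N$ without it. For the same priors and any fixed horizon $N\ge2$, optimal over-ordering stays bounded with timing and is of order $\sqrt m$ without it.

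*Subject classifications:* Bayesian inventory; censored demand; value of information.

## 1. Introduction and Literature Review

A stock-out hides part of a period's demand, and how much it hides depends on what the retailer records. Consider a product with about 10,000 customers per period, so that a typical stock-out turns away about 100 of them. A retailer who knows only that the product sold out is uncertain about this number by an amount of order 100. A retailer who also knows that the shelf was empty for the last 1% of the period faces a Poisson count with mean about 100, and is uncertain by only about 10. The advantage of timing data should therefore grow with sales volume.

Jain et al. (2015) introduced timing observations into the multiperiod Bayesian newsvendor problem. Write $V$ for optimal profit and $y$ for the optimal first order. Let E, T, and F denote event, timing, and full observations, and let $y^M$ be the myopic order. Their main result, Proposition 1, states that
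$$V^E\le V^T\le V^F,\qquad y^E\ge y^M,\qquad y^T\ge y^M=y^F,\tag{1}$$
and that $y^E$ and $y^T$ have finite upper bounds. These inequalities do not say whether $V^T$ is nearer to $V^E$ or to $V^F$. The evidence that timing recovers most of the loss (76.1% on average) comes from four-period computations with Poisson demand and gamma priors. So does the evidence that timing usually reduces over-ordering and makes myopic ordering nearly optimal.

We prove quantitative versions of all parts of that result for Poisson demand. For gamma priors with a fixed rate parameter and a large mean $m$, the three numerical findings become theorems. In particular, the share of the loss that timing fails to recover is of exact order $m^{-1/2}$, uniformly over horizons from two periods up to an exponential in $m$.

### 1.1. Relevant Literature

Over-ordering of a perishable product under event observations was established by Ding et al. (2002), Lu et al. (2008), and Bensoussan et al. (2009). Chen (2010) bounds optimal inventory levels. Besbes et al. (2022) obtain bounds, logarithmic in the horizon, on the costs of censoring and myopia for a conjugate family of continuous demands. Chuang and Kim (2023) relate the myopic optimality gap to the dispersion of the posterior. Outside the Bayesian setting, Besbes and Muharremoglu (2013) study online regret under censoring, and Kumar and Mouchtaki (2026) compute worst-case regret for offline data. None of these models uses stock-out times.

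After Jain et al. (2015), the closest papers are Bensoussan and Guo (2015) and Chen et al. (2017). The former compare profits and stock levels across the three observation types for nonperishable goods with Poisson demand. The latter show how timing data change the allocation of inventory in a merchandise test. To our knowledge, earlier work does not determine the order of $V^F-V^T$ or prove that it is of smaller order than $V^F-V^E$.

We borrow three ideas. The role of cumulative sales duration comes from Proposition 2 of Jain et al. (2015). Our two-point lower bound uses the change of measure of Lai and Robbins (1985). The extraction of fair coins from a lattice distribution is a device from local limit theory (see Davis and McDonald 1995).

### 1.2. Contribution and Outline

We make two contributions. In §2 we give a converse to $V^T\le V^F$ with a sharp factor, and a bound on $y^T$ that does not depend on the horizon. Neither requires a conjugate prior. In §3 we find the exact orders of both costs of censoring for gamma priors with a large mean, and we separate the two optimal order quantities. Section 4 concludes, and the appendix contains the proofs.

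## 2. Main Model and Bounds for General Priors

A perishable product with unit cost $c>0$ and price $r>c$ is sold for $N$ periods. Customers arrive as a Poisson process with unknown rate $\lambda>0$, whose prior $\pi$ has a finite mean. Periods have unit length, orders are nonnegative integers, and unmet demand is lost. Given demand $D$ and order $y$, the observation types are as follows.

(i) *Event.* The newsvendor sees $\min\{D,y\}$, and hence whether $D\ge y$.

(ii) *Timing.* She also sees the time of each sale.

(iii) *Full.* She sees every arrival.

We identify $\lambda$ with the point mass at $\lambda$. Under a belief $\pi$, the expected profit of the $k$th unit is
$$x_k(\pi)=r\,\mathbb P_\pi(D\ge k)-c .$$
The myopic order $y^M(\pi)$ is the number of $k\ge1$ with $x_k(\pi)\ge0$. Ordering $y$ instead forgoes
$$G(\pi,y)=\sum_{\min\{y,y^M\}<k\le\max\{y,y^M\}}|x_k(\pi)|.$$
Thus $G(\lambda,y)$ is the one-period regret relative to knowing $\lambda$. With $\rho(\pi)=\min_y\mathbb E_\pi G(\lambda,y)$, we have $\mathbb E_\pi G(\lambda,y)=\rho(\pi)+G(\pi,y)$.

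For $X\in\{E,T,F\}$, let $R^X_N(\pi)$ be the minimum of $\sum_{n\le N}\mathbb E\,G(\lambda,y_n)$ over policies that use observations of type $X$. Then $V^F-V^X=R_N^X-R_N^F$. Let $y^X$ be the largest optimal first order. A hat, as in $\hat R^X_N$ or $\hat V^X$, refers to the policy that orders myopically in every period. Finally, the *fill rate* is
$$\phi(\lambda,y)=\mathbb E_\lambda\min\{D,y\}/\lambda .$$

**PROPOSITION 1.** *The following statements hold.*

(a) *For every $\pi$ and $N$, the myopic timing orders $y_n$ satisfy*
$$\sum_{n=1}^N\mathbb E[\phi(\lambda,y_n)G(\lambda,y_n)]\le R^F_N+\rho(\pi).$$
*If $\pi$ is supported on $[\lambda_0,\lambda_1]$ and $y_0=y^M(\lambda_0)\ge1$, then*
$$R^F_N\le R^T_N\le\hat R^T_N\le\frac{R^F_N+\rho(\pi)}{\phi(\lambda_1,y_0)}.$$

(b) *Suppose that $y_0\ge1$ is the only optimal order at $\lambda_0$ and is not optimal at $\lambda_1$. Let $\Gamma^X$ be the supremum of $R^X_N/(R^F_N+\rho(\pi))$ over all $N$ and all priors on $[\lambda_0,\lambda_1]$ with $\rho(\pi)>0$. Then*
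$$\Gamma^T=\frac1{\phi(\lambda_1,y_0)},\qquad \Gamma^E\ge\frac{\lambda_1\log(\lambda_1/\lambda_0)-\lambda_1+\lambda_0}{\log(r/c)}.$$

(c) *For every $\pi$ and $N$,*
$$c\,y^T-r\,\mathbb E_\pi\lambda\ \le\ \mathbb E_\pi G(\lambda,y^T)\ \le\ \inf_{y\ge1}\mathbb E_\pi[(1+\lambda/y)G(\lambda,y)].$$
*In particular, $y^T$ is bounded uniformly in $N$ if $\pi$ has finite variance.*

The proof joins the in-stock portions of successive periods end to end. The result is an uncensored Poisson path, revealed at an expected speed equal to the fill rate. A newsvendor with timing data therefore receives the same information as one with full data, only later.

Event observations do not have this property. If $\lambda_1=2\lambda_0$ and $\lambda_0$ grows in part (b), then $\Gamma^T$ tends to 2, whereas $\Gamma^E$ grows at least linearly.

## 3. Gamma Priors and High-Volume Demand

Let $\pi$ be gamma with shape $\alpha$ and rate $\beta$, and put $m=\alpha/\beta$. We fix $r$, $c$, and $\beta$, so that the prior is worth $\beta$ periods of data, and let $m$ be large. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to positive constants depending only on $r,c,\beta$, and $\asymp$ denotes both. A subscript indicates further dependence.

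**PROPOSITION 2.** *There are $m_0$ and $\kappa>0$, depending only on $r,c,\beta$, for which the following statements hold.*

(a) *If $m\ge m_0$ and $2\le N\le e^{\kappa m}$, then*
$$V^F-V^T\asymp V^F-\hat V^T\asymp\log N,\qquad V^F-V^E\asymp\sqrt m\,\log N.$$

(b) *For each fixed $N\ge2$ and all sufficiently large $m$,*
$$0\le y^T-y^M\lesssim_N1,\qquad y^E-y^M\asymp_N\sqrt m,$$
$$V^T-\hat V^T\lesssim_N m^{-1/2},\qquad V^E-\hat V^E\asymp_N\sqrt m .$$

(c) *If $m\ge m_0$, then $y^T-y^M\lesssim m^{1/4}\sqrt{\log m}$ for every $N$.*

Jain et al. (2015) measure the share of the loss recovered by $\eta^T=(V^T-V^E)/(V^F-V^E)$, and by $\hat\eta^T$ when $\hat V^T$ replaces $V^T$. The next result is immediate.

**COROLLARY 1.** *Under the conditions of Proposition 2(a), $1-\eta^T\asymp1-\hat\eta^T\asymp m^{-1/2}$. For each fixed $N\ge2$, we have $y^T<y^E$ for all sufficiently large $m$.*

Some condition is needed for $y^T<y^E$, since Jain et al. report instances of the reverse inequality.

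To see where the orders in part (a) come from, consider total demand over $n$ periods. Its unobserved part has variance of order $nm$ under event observations and $n\sqrt m$ under timing. An error $e$ in this total shifts the next order by about $e/n$, which costs about $(e/n)^2/\sqrt m$. The per-period losses are thus $\sqrt m/n$ and $1/n$.

This calculation ignores both strategic over-ordering and the integrality of orders, which matters once $e/n<1$. The proof handles them by using the joined path of §2 for the timing upper bound. For the lower bounds, it identifies components of demand that no inexpensive policy can observe.

## 4. Concluding Remarks and Extensions

In the setting of Proposition 2(a), stock-out timing removes the dependence of the cost of censoring on volume, and myopic ordering suffices to obtain this benefit. Some limit on the horizon is necessary for the myopic claim, because with positive probability that policy eventually orders zero and stops learning.

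Our results are confined to Poisson arrivals, whereas (1) was stated for more general processes. We also leave open whether the bound $y^T-y^M\lesssim_N1$ holds uniformly in $N$. Part (c) gives a weaker uniform bound that is still $o(\sqrt m)$.

## Appendix

### Proof of Proposition 1

Given $\lambda$, let $Z(t)$ be a Poisson process with rate $\lambda$. Let $\mathcal F_t$ be its history, $\pi_t$ the posterior given $\mathcal F_t$, and $\rho_t=\mathbb E\rho(\pi_t)$. Both $\rho$ and $R_N^X$ are infima of linear functions of the belief, hence concave. So $\rho(\pi_t)$ is a supermartingale and $\rho_t$ is nonincreasing. Also $R^F_N=\sum_{t=0}^{N-1}\rho_t$.

For a timing policy, define the *clock* by $S_1=0$ and
$$S_{n+1}=\min\big\{S_n+1,\ \inf\{t\ge S_n:Z(t)-Z(S_n)\ge y_n\}\big\}.$$
By the strong Markov property, revealing $Z$ on $[S_n,S_{n+1}]$ in period $n$ reproduces the timing model. Optional stopping gives
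$$\mathbb E[S_{n+1}-S_n\mid\lambda,\mathcal F_{S_n}]=\phi(\lambda,y_n).\tag{2}$$
In particular, $\phi$ decreases in $\lambda$ and increases in $y$.

**LEMMA 1.** *Let $\mathcal L(\lambda,a)\ge0$ be a loss that admits Bayes actions and has finite Bayes risk $\varrho(t)$ given $\mathcal F_t$. Under any timing policy, let $a_n$ be a Bayes action given $\mathcal F_{S_n}$. Then*
$$\sum_{n=1}^N\mathbb E[\phi(\lambda,y_n)\mathcal L(\lambda,a_n)]\le\varrho(0)+\int_0^{N-1}\varrho(t)\,dt.$$

PROOF. Fix $t$ and put $t'=(t-1)^+$. Construct $a(t)$ by starting from a Bayes action given $\mathcal F_{t'}$ and then, for $n=1,\dots,N$, switching to $a_n$ if $t'\le S_n\le t$. Each switch occurs on an event in $\mathcal F_{S_n}$, where it replaces an $\mathcal F_{S_n}$-measurable action by a Bayes action. Hence $\mathbb E\mathcal L(\lambda,a(t))\le\varrho(t')$.

If $S_n\le t<S_{n+1}$, then $S_n\ge t'$, so $a(t)=a_n$. Therefore
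$$\sum_n(S_{n+1}-S_n)\mathcal L(\lambda,a_n)\le\int_0^N\mathcal L(\lambda,a(t))\,dt.$$
Take expectations and use (2). □

**LEMMA 2.** *Let $t\in\{1,\dots,N\}$. Suppose that some timing policy, continued beyond the horizon if necessary, almost surely brings the clock to $t$ or more, with total expected regret at most $R^F_t+\delta$. Then $G(\pi,y^T)\le\delta$.*

PROOF. That policy needs at least $t$ periods. Follow it by the optimal $(N-t)$-period policy for $\pi_t$, discarding any path already seen beyond $t$, and truncate at period $N$. Regret is nonnegative, so
$$R^T_N\le R^F_t+\delta+\mathbb E R^T_{N-t}(\pi_t).$$
Under the optimal policy, $S_{j+1}\le j$ for all $j$. Concavity then gives
$$R^T_N\ge G(\pi,y^T)+R^F_t+\mathbb E R^T_{N-t}(\pi_t).\qquad\square$$

PROOF OF PROPOSITION 1(A). Apply Lemma 1 with $\mathcal L=G$, noting that $\int_0^{N-1}\rho_t\,dt\le R^F_N$. For beliefs on $[\lambda_0,\lambda_1]$, every myopic order is at least $y_0$, so $\phi(\lambda,y_n)\ge\phi(\lambda_1,y_0)$. □

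PROOF OF PROPOSITION 1(B). Let $I^X>0$ be the expected log-likelihood ratio of $\lambda_1$ to $\lambda_0$, under $\lambda_1$, for one type-$X$ observation at order $y_0$. For a path stopped at time $S$, this log-ratio is $Z(S)\log(\lambda_1/\lambda_0)-(\lambda_1-\lambda_0)S$. Hence
$$I^F=\lambda_1\log(\lambda_1/\lambda_0)-\lambda_1+\lambda_0,\qquad I^T=\phi(\lambda_1,y_0)I^F.$$
The likelihood ratio of an event observation is largest at a stock-out, where it is at most $1/\mathbb P_{\lambda_0}(D\ge y_0)\le r/c$. So $I^E\le\log(r/c)$. By part (a), it remains to prove $\Gamma^X\ge I^F/I^X$.

Put mass $\varepsilon$ on $\lambda_1$ and the rest on $\lambda_0$. Set $\Lambda=\log(1/\varepsilon)$, $N=\lceil\Lambda^2\rceil$, and $\gamma=G(\lambda_1,y_0)>0$, and let $\varepsilon\to0$.

With full observations, order $y_0$ until the log-likelihood ratio exceeds $\Lambda+2\log\Lambda$, and order $y^M(\lambda_1)$ afterward. Under $\lambda_0$, the martingale maximal inequality bounds the probability of switching by $\varepsilon/\Lambda^2$. Under $\lambda_1$, the mean time to switch is $(1+o(1))\Lambda/I^F$. Since $\rho(\pi)\le\varepsilon\gamma$,
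$$R^F_N+\rho(\pi)\le(1+o(1))\,\varepsilon\gamma\Lambda/I^F.$$

An optimal type-$X$ policy has regret at most $N\varepsilon\gamma$. Under $\lambda_0$, it therefore departs from $y_0$ with probability $O(\varepsilon\Lambda^2)$. Fix $\delta\in(0,1)$ and let $n=\lfloor(1-\delta)\Lambda/I^X\rfloor$. Departure within $n$ periods is determined by $n$ independent observations at order $y_0$. Under $\lambda_1$, their log-likelihood ratio is at most $(1-\delta/2)\Lambda$ with probability $1-o(1)$. Such a departure thus has $\lambda_1$-probability at most
$$e^{(1-\delta/2)\Lambda}O(\varepsilon\Lambda^2)+o(1)=o(1).$$
Hence $R^X_N\ge(1-o(1))\varepsilon\gamma n$. Let $\delta\to0$. □

PROOF OF PROPOSITION 1(C). The first inequality compares $y^T$ with ordering nothing. Repeating an order $y\ge1$ brings the clock to 1 in $1+\lfloor Z(1)/y\rfloor$ periods, almost surely. Lemma 2 with $t=1$ gives the second inequality. □

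### Proof of Proposition 2

Throughout, $m$ is sufficiently large and $p_\lambda$ is the Poisson mass function. A *state* is a point mass or a gamma belief with rate $b\ge\beta$, and $A$ denotes its mean. Demand under a state has variance $A(1+1/b)$, with $b=\infty$ for a point mass. Chebyshev's inequality gives
$$|y^M-A|\lesssim1+\sqrt A.\tag{3}$$
The *distance* between two beliefs is the least value of $\mathbb E|\lambda-\lambda'|$ over couplings. For stochastically ordered beliefs it equals the difference of the means.

**LEMMA 3.** (a) *For $k\ge m/8$, every belief has $\mathbb P(D=k)\lesssim m^{-1/2}$, and $x_k(\lambda)$ has Lipschitz constant $\lesssim m^{-1/2}$.*

*Now let $\nu$ be a state with $A\in[m/4,4m]$.*

(b) *For fixed $K$, $\mathbb P_\nu(D=k)\gtrsim_Km^{-1/2}$ if $|k-A|\le K\sqrt m$. Hence $-x_{y^M(\nu)+i}(\nu)\gtrsim\min\{i-1,\sqrt m\}/\sqrt m$ for $i\ge1$.*

(c) *If $\nu'$ is a state at distance $u$ from $\nu$, then $|y^M(\nu)-y^M(\nu')|\lesssim1+u$ and*
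$$G(\nu,y^M(\nu'))+G(\nu',y^M(\nu))\lesssim(u+u^2)/\sqrt m.$$

(d) $\rho(\nu)\lesssim1+\sqrt m/b$.

PROOF. Part (a) follows from $\sup_\lambda p_\lambda(k)\le k^{-1/2}$ and $x_k'(\lambda)=rp_\lambda(k-1)$. For (b), $\nu$ puts mass at least $1/2$ within $O(\sqrt m)$ of $A$, and Stirling's formula bounds $p_\lambda(k)$ there. Then use (3) and $x_k-x_{k+1}=r\mathbb P(D=k)$.

For (c), if $u\ge\sqrt m$, use (3) and $|x_k|\le r$. Otherwise both orders lie within $O(\sqrt m)$ of $A$. For $k$ between them, $x_k(\nu)$ and $x_k(\nu')$ have opposite signs, so both are $O(u/\sqrt m)$ by (a). By (b), there are $O(1+u)$ such $k$.

For (d), apply (c) to the point masses at $A$ and $\lambda$, and average using $\operatorname{Var}_\nu\lambda=A/b$. □

**LEMMA 4.** *Suppose that $\lambda$ and an estimator $\hat\lambda$ lie in $[m/4,4m]$ on an event $\Omega$, and that $\mathbb E[(\hat\lambda-\lambda)^4\mathbf 1_\Omega\mid\lambda]\lesssim s^4$. Then $\mathbb E[G(\lambda,y^M(\hat\lambda));\Omega]\lesssim s^2/\sqrt m$.*

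PROOF. Let $\theta_k$ be the zero of $x_k(\lambda)$, and consider the zeros in $[m/4,4m]$. Since $x_{k+1}(\theta_k)=-rp_{\theta_k}(k)$, Lemma 3(a) and (b) show that their spacing is $\gtrsim1$. The prior density is unimodal with maximum $\lesssim1$, so $\sum_k\pi(\theta_k+u)\lesssim1$ for every $u$. Unit $k$ contributes to $G$ only if $\theta_k$ lies between $\lambda$ and $\hat\lambda$. By Lemma 3(a) and Markov's inequality, the expectation is
$$\lesssim m^{-1/2}\int\sum_k\pi(\theta_k+u)\,|u|\min\{1,s^4/u^4\}\,du\lesssim s^2/\sqrt m.\qquad\square$$

The posterior mean $A(t)=(\alpha+Z(t))/(\beta+t)$ is a martingale converging to $\lambda$. Let $\mathcal E$ be the event that $\lambda$ or some $A(t)$ lies outside $[m/2,2m]$. Doob's inequality for $e^{\beta A(t)/2}$ and $e^{-\beta A(t)}$ gives
$$\mathbb P(\mathcal E)\le(2/e)^\alpha+(\sqrt e/2)^\alpha .$$
Moments of $\sup_tA(t)$ are polynomially bounded in $m$. Taking $\kappa$ small and using Cauchy–Schwarz, we get
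$$N^4\,\mathbb E\big[(m+\sup\nolimits_tA(t))^4;\mathcal E\big]\le1/m\qquad(N\le e^{\kappa m}).\tag{4}$$
This covers every contribution of $\mathcal E$ to the timing upper bounds below, so we omit those contributions.

For $t\ge1$, apply Lemma 4 to $Z(t)/t$ clipped to $[m/2,2m]$. For $t<1$, use Lemma 3(d). This yields $\rho_t\lesssim\sqrt m/(1+t)$ for $t\le N$, and hence
$$R^F_N\lesssim\sqrt m\log N.\tag{5}$$

PROOF OF PROPOSITION 2(A): UPPER BOUND FOR TIMING. Use the myopic timing policy. Write $A_n=A(S_n)$, $\Delta_n=n-1-S_n$, and $n_0=\lceil\sqrt m\rceil$.

*Step 1: Lost time.* The time of the $y$th arrival has mean $y/\lambda$ and variance $y/\lambda^2$. Thus
$$\mathbb E[(\Delta_{n+1}-\Delta_n)^2\mid\lambda,\mathcal F_{S_n}]\le\min\{1,((\lambda-y_n)^2+y_n)/\lambda^2\}.$$
By (3) and $\mathbb E(\lambda-A_n)^2\le m/\beta$, the expectation of this bound is $\lesssim1/m$. For $t=n-1\in[1,n_0]$, Minkowski's inequality gives $\|\Delta_n\|_2\lesssim t/\sqrt m$, so $\mathbb P(S_n<t/2)\lesssim1/m$. Splitting on this event,
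$$\mathbb E\frac{\Delta_n}{\beta+S_n}\lesssim\frac1{\sqrt m}+\frac tm\lesssim\frac1{\sqrt m},\qquad\mathbb E\frac1{\beta+S_n}\lesssim\frac1t.\tag{6}$$
Put $S=S_{n_0+1}$ and $\Delta=\Delta_{n_0+1}$. Lemma 3(d) and (6) give
$$\mathbb E[(1+\Delta)\rho(\pi_S)]\lesssim1.\tag{7}$$

*Step 2: Early periods.* For the same $t$, let $\nu$ be the state with mean $A_n$ and rate $\beta+t$. The order $y^M(\nu)$ is available in period $n$, so
$$\mathbb EG(\lambda,y_n)-\rho_t\le\mathbb EG(\pi_t,y^M(\nu)).$$
The distance from $\nu$ to $\pi_t$ is $u=|A(t)-A_n|$. The conditional variance formula gives
$$\mathbb E[u^2\mid\mathcal F_{S_n}]=\frac{A_n}{\beta+S_n}-\frac{A_n}{\beta+t}=\frac{A_n\Delta_n}{(\beta+S_n)(\beta+t)}.$$
Hence $\mathbb Eu^2\lesssim\sqrt m/t$ by (6). Lemma 3(c) yields
$$\mathbb EG(\lambda,y_n)-\rho_t\lesssim m^{-1/4}t^{-1/2}+1/t\lesssim1/t.\tag{8}$$
The first period has no excess regret, so this proves the bound when $N\le n_0$.

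*Step 3: Later periods.* Apply Lemma 1 from period $n_0+1$, conditionally on $\mathcal F_S$. By the supermartingale property, clock times in $[S,n_0]$ contribute at most $\Delta\rho(\pi_S)$ to the integral. Thus
$$\sum_{n=n_0+1}^N\mathbb E[\phi(\lambda,y_n)G(\lambda,y_n)]\le\mathbb E[(1+\Delta)\rho(\pi_S)]+\sum_{t=n_0}^{N-1}\rho_t.\tag{9}$$

It remains to remove the weights $\phi$. Let $e_n=|\lambda-A_n|$, and evaluate $\phi$ and $G$ at $(\lambda,y_n)$. Outside $\mathcal E$, (3) gives
$$\phi\gtrsim1,\qquad1-\phi\le\frac{|\lambda-y_n|+\sqrt\lambda}{\lambda}\lesssim\frac{\sqrt m+e_n}m,\qquad G\lesssim\sqrt m+e_n.$$
Considering $e_n\le\sqrt m$ and $e_n>\sqrt m$ separately, we obtain
$$(1-\phi)G\lesssim\phi G/\sqrt m+\phi e_n^2/m.$$
The first term has expected sum $\lesssim\log N$ by Proposition 1(a) and (5). So does the second, by Lemma 1 for squared error, whose Bayes risk is $m/(\beta+t)$. With (7)–(9), this proves $\hat R^T_N-R^F_N\lesssim\log N$. □

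PROOF OF PROPOSITION 2(A): UPPER BOUND FOR EVENTS. We construct a two-phase policy with regret $\lesssim\sqrt m\log N$.

The first phase uses batches of a common odd length of order $\log N$. In batch $i=0,1,\dots$, order $\lceil m+i\sqrt m\rceil$. Stop after the first batch whose median sales $\tilde\lambda$ fall below the order. In that batch, $\tilde\lambda$ is also the median demand.

Let $\Omega$ be the event that $\lambda\in[m/2,2m]$ and every completed batch has median demand within $3\sqrt m$ of $\lambda$. For such $\lambda$, a single demand misses that range with probability at most $2/9$. Hoeffding's inequality and (4) give $\mathbb P(\Omega^c)\lesssim N^{-4}$ if the batch length is a large enough multiple of $\log N$.

Let $\zeta=1+|\lambda-m|/\sqrt m$. On $\Omega$, the phase has $O(\zeta)$ batches and regret $O(\zeta\sqrt m)$ per period. Its expected cost on $\Omega$ is therefore $\lesssim\sqrt m\log N$.

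In the second phase, let $\mathcal I=\{x\ge0:|x-\tilde\lambda|\le3\sqrt m\}$ and $\hat\lambda_0=\tilde\lambda$. Stage $i$ orders $y=y^M(\hat\lambda_i)$ for $2^i$ periods. Then choose $\hat\lambda_{i+1}$ to be the $x\in\mathcal I$ for which $\mathbb P_x(D\ge y)$ is nearest to the stage's stock-out frequency. On $\Omega$, we have $\lambda\in\mathcal I$, and this probability has slope $\gtrsim m^{-1/2}$ on $\mathcal I$. Hence
$$\mathbb E[(\hat\lambda_i-\lambda)^4\mathbf 1_\Omega\mid\lambda]\lesssim(m/2^i)^2.$$
By Lemma 4, each of the $O(\log N)$ stages costs $\lesssim\sqrt m$ on $\Omega$.

Finally, every order differs from $y^M(\lambda)$ by $O(N\sqrt m+|\lambda-m|+\max_{j\le N}|D_j-m|)$, where $D_j$ is demand in period $j$. This bound has $L^2$ norm $\lesssim N\sqrt m$. By Cauchy–Schwarz, $\Omega^c$ contributes $\lesssim\sqrt m$ in total. □

PROOF OF PROPOSITION 2(A): LOWER BOUNDS. Put $v=m$ for event observations and $v=\sqrt m$ for timing. Fix any policy of the given type. Here we let period $j$ consist of the arrivals of $Z$ on $[j-1,j]$. The policy's loss relative to $V^F$ is $\sum_j\ell_j$, where $\ell_j=\mathbb EG(\pi_{j-1},y_j)\ge0$. We show that
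$$\sum_{j=n}^{3n-1}\ell_j\gtrsim v/\sqrt m\qquad\text{whenever }3n-1\le N.\tag{10}$$
Summing over $n=1,3,9,\dots$ then gives both lower bounds.

*Step 1: High orders.* Call period $j\in[n,2n)$ *high* if $y_j>\lambda+K\sqrt m$, where $K$ is a large constant. Outside $\mathcal E$, a high period with $|A(j-1)-\lambda|\le K\sqrt m/2$ has $G(\pi_{j-1},y_j)\gtrsim\sqrt m$, by (3) and Lemma 3(b). Thus
$$\mathbb P(j\text{ is high})\le O(\ell_j/\sqrt m)+\frac4{K^2(\beta+j-1)}+\mathbb P(\mathcal E).$$
Fix $K$ so that the middle terms sum to at most $1/8$ for every $n$. Then either (10) holds, or
$$n\mathbb P(\mathcal E)+\mathbb E[\text{number of high periods}]\le1/4.\tag{11}$$
Assume (11).

*Step 2: Hidden demand.* For $\lambda\in[m/2,2m]$, let $q=\lceil\lambda+K\sqrt m\rceil$. We *mark* periods independently given $\lambda$, each with probability at least a constant $p>0$. In a marked period we single out a component $B$ of demand.

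* *Events.* Let $h=\lfloor\sqrt m\rfloor$. By Lemma 3(b), $p_\lambda$ is a mixture that gives weight $p$ to the uniform law on the integers in $[q,q+2h)$. Mark the period when that component is drawn. Demand is then a uniform variable on $[q,q+h)$ plus an independent $B$, equally likely to be $0$ or $h$.
* *Timing.* Mark the period if at least $q$ customers arrive by time $1-m^{-1/2}$ within it. This has probability $\gtrsim1$ by Lemma 3(b). Let $B$ count the later arrivals. It is Poisson with mean $\lambda/\sqrt m$, independent of the earlier arrivals.

In both cases, $B$ has variance $\asymp v$ and fourth central moment $\lesssim v^2$. In a marked period that is not high, $B$ does not affect the observation.

Let $H$ be the event that $\lambda\in[m/2,2m]$ and at least $J=\lceil pn/4\rceil$ periods in $[n,2n)$ are marked and not high. Whether a period is high is determined before its mark is drawn. By (11), the number of such periods has mean at least $3pn/4$, and it is at most $n$. So $\mathbb P(H)\ge p/2$. Markov's inequality for the number of high periods and Chebyshev's inequality for the marks also give
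$$\mathbb P(H^c)\le\mathbb P(\mathcal E)+\frac1{2n}+\mathbb P\big(\mathrm{Bin}(\lceil n/2\rceil,p)<pn/4\big)\lesssim\frac1n.\tag{12}$$

Fix $j\in[2n,3n)$, and write $t=j-1$, $b=\beta+t\asymp n$, and $Z=Z(t)$. Let $\mathcal G$ reveal $\lambda$, the marks, and all demand before period $j$, except the components $B$ of the first $J$ marked, non-high periods in $[n,2n)$. Neither the selection of those periods nor any order depends on the omitted components. Hence $H$ and $y_j$ are $\mathcal G$-measurable, and on $H$,
$$Z=\mu+\xi.$$
Here $\mu$ is $\mathcal G$-measurable and, given $\mathcal G$, $\xi$ is a centered sum of $J$ independent copies of $B$. With $s=\sqrt{nv}$, its variance is $\asymp s^2$ and its fourth moment is $\lesssim s^4$.

*Step 3: Ordering thresholds.* For $k\in[m/3,3m]$, let $\chi_k(z)$ be $x_k$ under the gamma belief with shape $\alpha+z$ and rate $b$. This function increases in $z$; let $z_k$ be its zero. By (3), $(\alpha+z_k)/b=k+O(\sqrt m)$.

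Within any fixed multiple of $n\sqrt m$ of $z_k$, the difference quotients of $\chi_k$ are $\asymp1/(n\sqrt m)$. The upper bound follows from Lemma 3(a). For the lower bound, raising $z$ by $\delta\le1$ adds to predictive demand an independent negative binomial variable. It is positive with probability $1-(b/(b+1))^\delta\gtrsim\delta/n$, and Lemma 3(b) applies at $k-1$. Since $\chi_k-\chi_{k+1}\asymp m^{-1/2}$ in this range, we also have $z_{k+1}-z_k\asymp n$.

We claim that there is a constant $L>0$ such that
$$\mathbb P(\pm\xi\ge2Ls\mid\mathcal G)\gtrsim1\ \text{ on }H,\qquad\sum_k\mathbb P(H,\ |\mu-z_k|\le Ls)\gtrsim s/n,\tag{13}$$
where the first bound holds for each sign. Because $y_j$ is $\mathcal G$-measurable, this claim gives
$$\ell_j\ge\mathbb E\sum_k\min\big\{\mathbb E[\chi_k(Z)^+\mid\mathcal G],\ \mathbb E[\chi_k(Z)^-\mid\mathcal G]\big\}\gtrsim\frac sn\cdot\frac s{n\sqrt m}=\frac v{n\sqrt m}.$$
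Summing over $j\in[2n,3n)$ proves (10).

*Step 4: Proof of (13).* Let $C_1$ be a large constant. Suppose first that $s\ge C_1n$. The moment bounds give $\mathbb E[\xi^\pm\mid\mathcal G]\gtrsim s$, so the Paley–Zygmund inequality yields the first part of (13) for a small $L$. Moreover,
$$\mathbb E[(\mu-mt)^2;H]\le\operatorname{Var}Z\lesssim mn^2.$$
So with probability $\gtrsim1$, $H$ occurs and $|\mu-mt|\le bm/2$. On that event, $\gtrsim s/n$ thresholds lie within $Ls$ of $\mu$, provided $C_1$ is large enough.

Suppose now that $s<C_1n$. Then $n>\sqrt m/C_1^2$. The Berry–Esseen theorem gives the first part of (13) for any fixed $L$ once $m$ is large.

As a function of $\lambda$, $t\,p_{\lambda t}(z)$ is the gamma density with shape $z+1$ and rate $t$. The prior density is $\lesssim m^{-1/2}$ everywhere and $\gtrsim m^{-1/2}$ within any fixed multiple of $\sqrt m$ of $m$. Hence $\mathbb P(Z=z)\lesssim1/(n\sqrt m)$ for all $z$, with a matching lower bound when $|z-mt|\le2n\sqrt m$.

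Retain the $\asymp\sqrt m$ thresholds with $|z_k-mt|\le n\sqrt m$. Their windows $[z_k-s,z_k+s]$ have bounded overlap. By (12) and $s\ge m^{1/4}$,
$$\sum_k\mathbb P(H,\ |Z-z_k|\le s)\gtrsim s/n.\tag{14}$$
On $H$, we have $|\xi|=O(s)$ with conditional probability at least $1/2$. Therefore $\mathbb P(H,\mu\in\mathcal I)\lesssim s/(n\sqrt m)$ for every interval $\mathcal I$ of length $s$. For an integer $L\ge2$, Chebyshev's inequality now gives
$$\mathbb P(H,\ |Z-z_k|\le s,\ |\mu-z_k|>Ls)\lesssim\frac s{n\sqrt m}\sum_{i\ge L}(i-1)^{-2}.$$
The sum over $k$ is $\lesssim s/(Ln)$. For large $L$, subtracting it from (14) proves (13). □

PROOF OF PROPOSITION 2(B). Constants may now depend on $N$. Write $\oplus$ for Bayesian updating and $O(y)$ for the observation at order $y$. For the observation type under discussion, let
$$Q_i(\nu,y)=\rho(\nu)+G(\nu,y)+\mathbb ER_{i-1}(\nu\oplus O(y)),\qquad R_i(\nu)=\min_yQ_i(\nu,y).$$
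The last term of $Q_i$ is nonincreasing in $y$. So the largest minimizer $y_i(\nu)$ is at least $y^M(\nu)$, as in (1).

*Timing.* For a gamma state $\nu$ with mean $A$, put $\omega(\nu)=(1+A)^{-1/2}$. For any subsequent posterior $\nu'$, Jensen's and Chebyshev's inequalities give
$$\mathbb E\,\omega(\nu')^2\le\mathbb E_\nu(1+\lambda)^{-1}\lesssim\omega(\nu)^2.\tag{15}$$
Let $\tau$ be one extra interarrival time, and let $U_i(\nu)=R_i(\nu)-\mathbb ER_i(\nu\oplus\tau)$ be its value. We prove by induction on $i\le N$ that $U_i\lesssim\omega$ on all gamma states. Clearly $U_0=0$.

Assume the claim for $i-1$. The observation $O(y+1)$ can be generated from $O(y)$ and $\tau$. Each extra unit therefore lowers the last term of $Q_i$ by at most $\mathbb EU_{i-1}(\nu\oplus O(y))\lesssim\omega(\nu)$. If $y_i(\nu)>y^M(\nu)$, optimality implies $-x_{y_i(\nu)}(\nu)\lesssim\omega(\nu)$.

For large $A$, Lemma 3(b) with $m=A$ then gives $y_i(\nu)-y^M(\nu)\lesssim1$. For bounded $A$, the same bound follows from $cy_i(\nu)-rA\le R_i(\nu)\le irA$. Consequently,
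$$Q_i(\nu,y)-R_i(\nu)\lesssim G(\nu,y)+\omega(\nu)\big(1+|y-y^M(\nu)|\big).\tag{16}$$

For bounded $A$, the induction step follows from $U_i\le irA$. For large $A$, take $y=y^M(\nu)$ and $\nu'=\nu\oplus\tau$. Updates commute, so
$$U_i(\nu)\le\mathbb EU_{i-1}(\nu\oplus O(y))+\mathbb E[Q_i(\nu',y)-R_i(\nu')].$$
Changing first the shape and then the rate shows that the distance from $\nu$ to $\nu'$ is $u\le1/b+(Ab+1)\tau/b^2$. Since $\mathbb E\tau^2=2b^2/((Ab-1)(Ab-2))$, we have $\mathbb Eu^2\lesssim1$. By (15), (16), and Lemma 3(c),
$$U_i(\nu)\lesssim\omega(\nu)+\mathbb E\big[(u+u^2)/\sqrt A+\omega(\nu')(1+u)\big]\lesssim\omega(\nu).$$
This completes the induction and proves $y^T-y^M\lesssim1$. The gap $V^T-\hat V^T$ is the expected sum of the left side of (16) along the myopic policy. By (15), it is $\lesssim m^{-1/2}$.

*Events.* Let $y^M\le y\le y^M+\sqrt m$. We show that raising the first order from $y$ to $y+1$ reduces optimal future regret by $\gtrsim1$.

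After ordering $y+1$, follow the optimal continuation for order $y$, with one exception. If $D_1=y$, use this knowledge in the last period. Let $\nu$ be the last-period posterior given $D_1=y$ and the later observations. Let $\nu'$ be the posterior given $D_1\ge y$ and the same later observations. The saving is
$$\mathbb P(D_1=y)\;\mathbb E[G(\nu,y^M(\nu'))\mid D_1=y].\tag{17}$$
The first factor is $\gtrsim m^{-1/2}$. Also $d\nu'=w\,d\nu/\mathbb E_\nu w$, where
$$w(\lambda)=\frac{\mathbb P_\lambda(D\ge y)}{\sqrt m\,p_\lambda(y)}=\frac1{\sqrt m}\sum_{i\ge0}\frac{\lambda^i\,y!}{(y+i)!}.$$
This function is increasing. At $\lambda=m-\sqrt m$, its terms with $i\ge\sqrt m$ sum to $\gtrsim1$ by Lemma 3. Each is at least $e^2$ times as large at $\lambda=m+\sqrt m$. So $w$ rises by $\gtrsim1$ between these two points.

Let $\mathcal I_-=[m-2\sqrt m,m-\sqrt m]$ and $\mathcal I_+=[m+\sqrt m,m+2\sqrt m]$, and condition on $D_1=y$. With probability at least $1/2$, the full-information posterior $\pi_{N-1}$ has mean $m+O(\sqrt m)$. By Stirling's formula, it then gives mass $\gtrsim1$ to both intervals. Concavity of the minimum implies
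$$\mathbb E\big[\min\{\nu(\mathcal I_-),\nu(\mathcal I_+)\}\mid D_1=y\big]\gtrsim1.$$
Further, $\mathbb E[w(\lambda)\mid D_1=y]\lesssim1$ and $\mathbb E[(\lambda-m)^2\mid D_1=y]\lesssim m$. By Markov's inequality, the following hold together with conditional probability $\gtrsim1$:
$$\nu(\mathcal I_\pm)\gtrsim1,\qquad\mathbb E_\nu w\lesssim1,\qquad\mathbb E_\nu(\lambda-m)^2\lesssim m.$$

On this event, $k=y^M(\nu)$ equals $m+O(\sqrt m)$. Thus $x_k(\lambda)$ also rises by $\gtrsim1$ between the two intervals. Both functions are increasing, so
$$x_k(\nu')-x_k(\nu)=\frac{\operatorname{Cov}_\nu(w,x_k)}{\mathbb E_\nu w}\gtrsim\nu(\mathcal I_-)\nu(\mathcal I_+)\gtrsim1.$$
Lemma 3(a) gives $y^M(\nu')-k\gtrsim\sqrt m$. Since $\nu(\mathcal I_+)\gtrsim1$, we have $\mathbb P_\nu(D=k+i)\gtrsim m^{-1/2}$ for $0\le i\le\sqrt m$. Hence $G(\nu,y^M(\nu'))\gtrsim\sqrt m$, and (17) is $\gtrsim1$.

The immediate cost of the extra unit is $-x_{y+1}(\pi)\lesssim(y+1-y^M)/\sqrt m$. So, for some constant $\varepsilon>0$, $Q_N(\pi,\cdot)$ falls by $\gtrsim1$ per unit over the first $\varepsilon\sqrt m$ units above $y^M$. This gives $y^E-y^M\gtrsim\sqrt m$ and $V^E-\hat V^E\gtrsim\sqrt m$.

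Conversely, $G(\pi,y^E)$ and $V^E-\hat V^E$ are both at most $\hat R^E_N\le N\rho(\pi)\lesssim\sqrt m$. Lemma 3(b) converts the first of these bounds into $y^E-y^M\lesssim\sqrt m$. □

PROOF OF PROPOSITION 2(C). By Lemma 3(b), it suffices to show that $G(\pi,y^T)\lesssim\log m$. If $N\le n_0$, this follows from $G(\pi,y^T)\le V^F-V^T$ and (8).

Otherwise, order myopically for $n_0$ periods, and then repeat one order $y$ until the clock reaches $n_0$. Take $y=y^M(\pi_S)$ if $A(S)\in[m/2,2m]$, and $y=\lceil m\rceil$ if not. Given $\lambda$ and $\mathcal F_S$, Wald's identity bounds the expected number of extra periods by
$$(1+\Delta)/\phi(\lambda,y)\lesssim(1+\Delta)(1+\lambda/m).$$
Their expected regret is $\lesssim1$, by (7) and by (4) with horizon $n_0$. By (8), the first $n_0$ periods have expected regret at most $R^F_{n_0}+O(\log m)$. None of these estimates involves $N$, so Lemma 2 with $t=n_0$ completes the proof. □
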